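\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rem}{Rem}

\title{A Gaussian-Width Characterization of Dimension-Free Sketching\\ for Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
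\maketitle

\begin{abstract}
Sketching reduces communication in federated learning (FL), but the classical analysis of a sketch with $b$ rows multiplies the number of rounds by $d/b$, where $d$ is the number of parameters. Recent work on the Sketched Gaussian Mechanism seeks to replace $d$ by the absolute intrinsic dimension $\I$ of the loss Hessian. It treats dense Gaussian sketches and asks which others can be used. The difficulty is that the Hessian is controlled only point by point, so its eigenvectors can follow the sketch.

We answer the convergence question for all unbiased compressors. Our main theorem is deterministic: near any point and at any scale, the Taylor remainder of such a loss, convex or not, is controlled by one set of directions of Gaussian width $\sqrt{\I}$. This identifies a single parameter $\kappa$ of the compressor. Under a very weak tail condition, compressed stochastic gradient descent needs $\Theta(\kappa)$ times as many rounds as the uncompressed method. Every subgaussian sketch has the optimal order $\kappa\asymp1+\I/b$. The fast Hadamard sketch matches it up to logarithms, which gives a private FL method whose encoding takes $O(d\log d)$ time. In contrast, CountSketch with $b$ rows is no better than a Gaussian sketch with $O(\log b)$ rows, and Kronecker sketches incur a polynomial dependence on $d$ although they preserve inner products.
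\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, clients train a common model by repeatedly sending updates to a server. These updates are long and can reveal private data. A linear sketch helps with both problems. Each client multiplies its update by a shared random matrix $R\in\R^{b\times d}$ and adds Gaussian noise. The short messages are averaged, and the average is mapped back by $R^\top$.

The decoded update is unbiased, but its second moment is inflated by at least $d/b$. Analyses based on smoothness alone pay this factor in the number of rounds, which cancels the saving~\cite{song}. Li, Chen and Banerjee~\cite{lcb} study this procedure, called Fed-SGM, under an assumption motivated by deep learning: at every point, the absolute eigenvalues of the Hessian sum to at most $\I$ times the largest eigenvalue. For Gaussian $R$ they state rates in which $d$ appears only in logarithms, and they leave other sketches open. The question is a practical one. At the sizes in their experiments a dense $R$ has more than $10^{13}$ entries.

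Their argument cannot simply be repeated for another sketch. It diagonalizes the Hessian in the Taylor remainder and applies an inner-product bound for \emph{fixed} vectors to the eigenvectors. That Hessian is evaluated between the old and new iterates, so its eigenvectors depend on $R$. We show that this dependence can change the outcome: some sketches obey the same kind of inner-product bound and still need $d^{1/4}/b$ rounds, up to a constant, on a convex loss with $\I=1$.

In this paper, we find the property that decides whether a sketch works. Theorem~\ref{thm:main} replaces the moving eigenvectors by a set $U$ of directions that is fixed before the step is drawn. The set lies in the unit ball and has Gaussian width at most $\sqrt\I$, and all constants are absolute. It follows that the relevant parameter of a compressor $\cC$ is
\[
\kappa=\sup_{\|g\|=1}\ \sup_{U}\ \E\sup_{u\in U}\ip{u}{\cC(g)}^2 ,
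\]
where $U$ ranges over all such sets. We prove matching upper and lower bounds in terms of $\kappa$ for compressed stochastic gradient descent. The lower bound holds for each compressor individually.

We then estimate $\kappa$ for the standard sketches. Dense subgaussian sketches and the Hadamard sketch preserve the uncompressed rate with about $\I$ rows. CountSketch, the basis of FetchSGD~\cite{fetch}, gains at most a factor $O(\log b)$ from its $b$ rows, as long as $b<d/\I$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:descent} presents the main theorem, Section~\ref{sec:fl} applies it to FL, and Section~\ref{sec:sketches} compares sketches. Section~\ref{sec:con} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Unbiased Compression.} The usual theory measures a compressor by its Euclidean variance~\cite{qsgd,song}. The lower bounds of~\cite{he} choose a hard compressor among those with a given variance. Our parameter equals one plus that variance when $\I\ge d$, and it separates compressors of similar variance when $\I\ll d$.

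\textbf{Optimization with Low Intrinsic Dimension.} Trace-dependent rates are known when one fixed matrix dominates all Hessians, for compressed and subspace methods~\cite{safaryan,core,omiya} and for private methods~\cite{dpzero}. In that setting only the covariance of the noise matters. Yue et al.~\cite{core} also treat nonconvex losses with Gaussian projections and a Lipschitz Hessian. Hessian-based analyses of sketched FL appear in~\cite{shrivastava,lcb}, and \cite{lcb} is the closest work. We assume neither a dominating matrix nor a Lipschitz Hessian.

\textbf{Sketching and Gaussian Width.} Gaussian width determines how well a Gaussian matrix preserves a given set~\cite{gordon}. There are versions for fast~\cite{ors} and sparse~\cite{bdn} matrices, and an application to training in random subspaces~\cite{larsen}. There the set is part of the problem. Here it has to be constructed from a pointwise bound on the Hessian.

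\textbf{Convexity in Gaussian Space.} Our proof splits the Gaussian measure into strongly log-concave pieces with prescribed barycenters. This idea comes from the solution of Talagrand's convexity problem~\cite{tal95} by Hua, Song and Tudose~\cite{hst}. We prove the form we need directly. The other main ingredients are Caffarelli's contraction theorem~\cite{caffarelli} and the classical Brownian martingale of a Lipschitz map.

\section{Descent Guarantee under Low Intrinsic Dimension}\label{sec:descent}
Throughout, $\I\ge1$, $Z\sim\mathcal N(0,I_d)$, and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive absolute constants that may change between lines.

\begin{definition}[Loss Class]
$\cF(L,\I)$ is the set of $f\in C^2(\R^d)$ such that $\|\nabla^2f(\theta)\|_{\rm op}\le L$ and $\|\nabla^2f(\theta)\|_*\le\I L$ for all $\theta$. We write $\Rem_\theta(h)=f(\theta+h)-f(\theta)-\ip{\nabla f(\theta)}{h}$.
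\end{definition}
This class contains every $L$-smooth loss with absolute intrinsic dimension at most $\I$. The proofs in~\cite{lcb} use their intrinsic dimension assumption only through this nuclear norm bound.

\begin{definition}[Test Sets]
For nonempty bounded $U\subset\R^d$, let $\|h\|_U=\sup_{u\in U}|\ip uh|$ and $w(U)=\E\|Z\|_U$. Let $\cU_\I$ be the family of subsets of the unit ball with $w(U)\le\sqrt\I$. For a random vector $X$, put
\[
\|X\|_{\I,q}=\sup_{U\in\cU_\I}\big(\E\|X\|_U^q\big)^{1/q}.
\]
\end{definition}

\subsection{Warm Up: A Fixed Dominating Matrix}
Suppose that $-A\preceq\nabla^2f\preceq A$ everywhere, with $\|A\|_{\rm op}\le L$ and $\tr A\le\I L$. The ellipsoid $U=\{(A/L)^{1/2}v:\|v\|\le1\}$ belongs to $\cU_\I$, and $|\Rem_\theta(h)|\le\frac L2\|h\|_U^2$.

Such a matrix need not exist, even for cross-entropy. The function $\log\sum_ie^{\theta_i}$ lies in $\cF(1,1)$. For $d\ge2$, each diagonal entry of its Hessian equals $1/4$ somewhere, so every dominating matrix has trace at least $d/4$.

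\subsection{Main Result: Control by One Set of Small Width}
The conclusion of the warm-up survives, one scale at a time, once $U$ is no longer required to be an ellipsoid.

\begin{theorem}\label{thm:main}
Let $f\in\cF(L,\I)$, $\theta\in\R^d$ and $r>0$. There is $U\in\cU_\I$ such that every $h$ with $\|h\|_U\le r$ satisfies
\[
|\Rem_\theta(h)|\le53Lr^2,\qquad \|\nabla f(\theta+h)-\nabla f(\theta)\|\le27Lr .
\]
\end{theorem}
\begin{remark}
Smoothness gives bounds of this order on a ball of radius $r$. Theorem~\ref{thm:main} gives them on a convex set that contains this ball and also contains $rZ/(2\sqrt\I)$ with probability at least $1/2$. That vector has length about $\frac r2\sqrt{d/\I}$.
\end{remark}

We outline the proof, which is in Appendix~\ref{app:main}. A strongly log-concave perturbation changes $f$ little on average (Lemma~\ref{lem:lc}). Given finitely many points where the remainder is large, we try to split the Gaussian measure into strongly log-concave pieces centered at these points and their negatives. This is a convex minimization problem. If its value were finite, the remainder would be large on average under the Gaussian measure, which is false. So the problem is unbounded below, and any point with negative objective yields the set $U$ (Lemma~\ref{lem:sep}).

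Combining scales gives a bound for random steps.
\begin{corollary}\label{cor:exp}
Let $f\in\cF(L,\I)$ and $B=\exp(e^{\I})$. If $\|X\|_{\I,2}^2\le s^2$ and $\|X\|_{\I,4}^2\le Bs^2$, then for every $\theta$,
\[
\E|\Rem_\theta(X)|\le C_0Ls^2,\qquad C_0=2014 .
\]
\end{corollary}

\section{Application in FL: Fed-SGM with General Sketches}\label{sec:fl}
There are $n$ clients with losses $\cL_1,\dots,\cL_n$ and average loss $\cL$. A \emph{sketch} is a random matrix $R\in\R^{b\times d}$ with $\E R^\top R=I_d$. Fed-SGM with one local step and gradient descent at the server proceeds as follows in round $t$.
\begin{enumerate}
\item A fresh sketch $R_t$ is drawn.
\item Each participating client clips its gradient at $\theta_t$ to norm $\tau$, applies $R_t$, and adds Gaussian noise.
\item Aggregation reveals only the average $y_t=R_tg_t+\xi_t$. Here $g_t$ is the average clipped gradient and $\xi_t\sim\mathcal N(0,\sigma_g^2I_b)$ is the average noise.
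\item The model becomes $\theta_{t+1}=\theta_t-\eta R_t^\top y_t$.
\end{enumerate}

\subsection{Privacy Guarantee}
Privacy asks little of the sketch. The following standard argument parallels the warm-up theorem of~\cite{lcb}. It is given in Appendix~\ref{app:dp}.
\begin{proposition}\label{prop:dp}
Let $\epsilon_p,\delta_p\in(0,1)$, let all clients participate, and suppose $\Pp(\|Rv\|>2)\le\delta_p/(2T)$ for every unit vector $v$. If
\[
\sigma_g=\frac{8\tau\sqrt{T\log(2/\delta_p)}}{n\epsilon_p},
\]
then $(R_t,y_t)_{t<T}$ is $(\epsilon_p,\delta_p)$-differentially private under replacement of one client. Hence so is the sequence of models.
\end{proposition}
\begin{remark}
The privacy bound of order $1/\sqrt b$ in~\cite{lcb} is computed for $y_t$ with $R_t$ hidden. The model update uses $R_t$ again, so it is not post-processing of $y_t$. We neither use nor extend that bound. Privacy of the decoded output is studied in~\cite{hu}.
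\end{remark}

\subsection{Convergence Analysis}
We analyze the more general iteration
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t-\eta\big(\cC_t(g_t)+\zeta_t\big),\qquad\theta_0=0 .
\end{equation}
Each $(\cC_t,\zeta_t)$ is a fresh copy of a pair $(\cC,\zeta)$, independent of $g_t$ and the past, with $\E\zeta=0$. Fed-SGM is the case $\cC(g)=R^\top Rg$ and $\zeta=R^\top\xi$. The error is
\[
\cE_T=\frac1T\sum_{t<T}\E\|\nabla\cL(\theta_t)\|^2 .
\]

\subsubsection{Assumptions}
\begin{assumption}[Loss]\label{a:loss}
$\cL\in\cF(L,\I)$ and $\cL(0)-\inf\cL\le\Delta$.
\end{assumption}
\begin{assumption}[Stochastic Gradients]\label{a:grad}
Given the past, $g_t$ has mean $\nabla\cL(\theta_t)$ and $\E\|g_t-\nabla\cL(\theta_t)\|^2\le\sigma_s^2$.
\end{assumption}
This covers client sampling and mini-batches when clipping is inactive.
\begin{assumption}[Compressor]\label{a:comp}
$\E\,\cC(g)=g$, the vectors $\cC(ag)$ and $a\,\cC(g)$ have the same law for $a\ge0$, and $\sup_{\|g\|=1}\E\|\cC(g)\|^4<\infty$. Linearity is not required.
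\end{assumption}
\begin{definition}[Width Factor]
The width factor of $\cC$ is $\kappa=\sup_{\|g\|=1}\|\cC(g)\|_{\I,2}^2$. We also put
\[
\kappa_4=\sup_{\|g\|=1}\|\cC(g)\|_{\I,4}^2,\qquad \bar\kappa=\max\{\kappa,\ \exp(-e^\I)\kappa_4\}.
\]
\end{definition}
Always $1\le\kappa\le\bar\kappa\le\kappa_4$. The distinction between $\kappa$ and $\bar\kappa$ matters only for extreme tails. For example, $\bar\kappa=\kappa$ whenever $\I\ge6$ and $\E\|\cC(g)\|^4\le10^{300}$ for all unit $g$.

\subsubsection{Optimization Analysis}
The next three theorems are proved in Appendix~\ref{app:opt}.
\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{a:loss}--\ref{a:comp} hold and let $\|\zeta\|_{\I,4}\le\nu$. For a step size depending only on $L,\Delta,T,\bar\kappa,\sigma_s,\nu$,
\[
\cE_T\le C\left(\frac{\bar\kappa L\Delta}{T}+\sqrt{\frac{L\Delta(\bar\kappa\sigma_s^2+\nu^2)}{T}}\right).
\]
\end{theorem}

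\begin{theorem}[Lower Bound]\label{thm:lower}
Fix any compressor satisfying Assumption~\ref{a:comp}, and let $\zeta=0$. For all $L,\Delta,\eta>0$, $\sigma_s\ge0$ and $T\ge2$, there are a loss and stochastic gradients satisfying Assumptions~\ref{a:loss} and~\ref{a:grad} for which
\[
\cE_T\ge c\min\left\{L\Delta,\ \frac{\sqrt\kappa\,L\Delta}{T}+\sqrt{\frac{\kappa L\Delta\sigma_s^2}{T}}\right\}.
\]
\end{theorem}

\begin{remark}
Suppose $\bar\kappa=\kappa$, $\zeta=0$ and $\alpha^2\le\min\{\sigma_s^2,cL\Delta\}$. With the best constant step size, the number of rounds needed to guarantee $\cE_T\le\alpha^2$ is
\[
\Theta\big(\kappa\,L\Delta\sigma_s^2/\alpha^4\big).
\]
This is $\kappa$ times the rate of uncompressed stochastic gradient descent~\cite{gl}. With exact gradients, the slowdown lies between $\sqrt\kappa$ and $\kappa$. In both cases the rate is free of $d$ if and only if $\kappa$ is bounded independently of $d$.
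\end{remark}

Theorem~\ref{thm:lower} concerns an average over the iterates. For sketches, a large typical value of $\|R^\top Rg\|_U$ stalls even the best iterate on a convex problem.
\begin{theorem}\label{thm:stall}
Let $R$ be a sketch with $\Pp(\|R^\top Rg\|_U\ge m)\ge1/2$ for some unit $g$ and some $U\in\cU_\I$. There is a convex loss satisfying Assumption~\ref{a:loss} with the following property. With exact gradients, no privacy noise, and any fixed nonincreasing sequence of positive step sizes,
\[
\Pp\Big(\min_{t\le m/8}\|\nabla\cL(\theta_t)\|^2\ge L\Delta/12\Big)\ge\frac14 .
\]
\end{theorem}
Uncompressed gradient descent passes below this level within $25$ steps.

\section{Comparison of Sketches}\label{sec:sketches}
We consider four families.
\begin{itemize}
\item A \emph{subgaussian sketch} has i.i.d.\ rows $a_i/\sqrt b$, where $a_i$ is centered and isotropic with $\|\ip{a_i}u\|_{L^q}\le K\sqrt q\|u\|$ for all $u$ and all $q\ge2$. For this family, constants may depend on $K$.
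\item The \emph{Hadamard sketch}~\cite{ac} has rows $Dh_i/\sqrt b$. Here $d$ is a power of two, the $h_i$ are i.i.d.\ uniform rows of the $\pm1$ Walsh--Hadamard matrix, and $D$ is diagonal with independent random signs.
\item \emph{CountSketch}~\cite{ccf} has independent columns, each with one random sign in a uniform row.
\item The \emph{Kronecker sketch}, for $d=p^2\ge4$, has rows $(x_i\otimes z_i)/\sqrt b$ with independent uniform $x_i,z_i\in\{\pm1\}^p$.
\end{itemize}

\begin{theorem}\label{thm:sketch}
Let $\cC(g)=R^\top Rg$, $\xi\sim\mathcal N(0,\sigma_g^2I_b)$, $\nu=\|R^\top\xi\|_{\I,4}$ and $\I\le d$.
\begin{enumerate}
\item[(a)] Every sketch has $\kappa\ge\lfloor\I\rfloor/b$.
\item[(b)] A subgaussian sketch has $\kappa_4\le C(1+\I/b)$ and $\nu^2\le C\sigma_g^2\I$.
\item[(c)] The Hadamard sketch has $\kappa_4\le C\big(1+\I\log(2b)\log(2d)/b\big)$ and $\nu^2\le C\sigma_g^2\I\log(2d)$.
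\item[(d)] If $d>\I b$, CountSketch satisfies the hypothesis of Theorem~\ref{thm:stall} with $m^2=\lfloor\I/(6\log(eb))\rfloor$.
\item[(e)] If $\I\le4\sqrt d$, the Kronecker sketch satisfies that hypothesis with $m^2=\I\sqrt d/(16b^2)$.
\item[(f)] A sketch generated from $s$ random bits has $\kappa\ge\frac db\min\{1,\frac{\I}{2s+2}\}$.
\end{enumerate}
In (d) and (e), it follows that $\kappa\ge m^2/2$.
\end{theorem}
The proof is in Appendix~\ref{app:sketch}. Part (c) yields a fast private method.

\begin{corollary}\label{cor:fast}
Let Assumption~\ref{a:loss} hold, let $\|\nabla\cL_i\|\le\tau$ for every client $i$, and let all clients send exact gradients. Use the Hadamard sketch with
\[
\max\{\I\log^2(2d),\ \log^2(8dT/\delta_p)\}\le b\le d,
\]
and take $\epsilon_p,\delta_p,\sigma_g$ as in Proposition~\ref{prop:dp}. Then Fed-SGM is $(\epsilon_p,\delta_p)$-differentially private, and encoding and decoding take $O(d\log d)$ time. For a suitable step size,
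\[
\cE_T\le C\left(\frac{L\Delta}{T}+\frac{\tau\sqrt{\I L\Delta\log(2d)\log(2/\delta_p)}}{n\epsilon_p}\right).
\]
For a subgaussian sketch with $b\ge\max\{\I,C\log(2T/\delta_p)\}$, the privacy and error bounds hold without the factor $\log(2d)$.
\end{corollary}

\begin{remark}\label{rem:jl}
For fixed unit vectors $u,v$, the Kronecker sketch satisfies $|u^\top R^\top Rv-u^\top v|\le C\log^{2.5}(2/\delta)/\sqrt b$ with probability $1-\delta$. Up to logarithms, this is the sketching lemma used in~\cite{lcb}. Part (e) shows that such a lemma cannot by itself imply a rate that is polylogarithmic in $d$.
\end{remark}
\begin{remark}
By (f), a sketch with $b\approx\I\ll d$ rows and bounded $\kappa$ needs on the order of $d$ random bits. The Hadamard sketch is therefore nearly optimal in randomness too. This statement is information-theoretic: the hard loss for a pseudorandom sketch need not be efficiently computable.
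\end{remark}

\section{Conclusion}\label{sec:con}
A pointwise bound on the absolute intrinsic dimension acts like a bound on squared Gaussian width. This reduces the convergence of compressed stochastic gradient descent to a property of the compressor alone. It justifies fast Hadamard sketches in private FL and shows that CountSketch and Kronecker sketches do not have the same worst-case guarantee. We have not treated momentum, adaptive server optimizers or several local steps. Our lower bounds concern gradient descent and do not cover other decoders, such as heavy-hitter recovery. For exact gradients, the gap between $\sqrt\kappa$ and $\kappa$ remains.

\begin{thebibliography}{99}\small
\bibitem{ac} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
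\bibitem{bdn} J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. \emph{Geom. Funct. Anal.}, 2015.
\bibitem{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.
\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{gl} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{he} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
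\bibitem{hu} Y. Hu, J. D\"ungler, B. Sch\"olkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719.
\bibitem{hst} D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. Preprint, 2026.
\bibitem{larsen} B. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. \emph{ICLR}, 2022.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lcb} Q. Li, Z. Chen, and A. Banerjee. Sketched Gaussian mechanism for private federated learning. arXiv:2509.08195.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{omiya} G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740.
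\bibitem{ors} S. Oymak, B. Recht, and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. \emph{Inf. Inference}, 2018.
\bibitem{fetch} D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. \emph{ICML}, 2020.
\bibitem{safaryan} M. Safaryan, F. Hanzely, and P. Richt\'arik. Smoothness matrices beat smoothness constants. \emph{NeurIPS}, 2021.
\bibitem{shrivastava} M. Shrivastava, B. Isik, Q. Li, S. Koyejo, and A. Banerjee. Sketching for distributed deep learning: A sharper analysis. \emph{NeurIPS}, 2024.
\bibitem{song} Z. Song, Y. Wang, Z. Yu, and L. Zhang. Sketching for first order method: Efficient algorithm for low-bandwidth channel and vulnerability. \emph{ICML}, 2023.
\bibitem{tal95} M. Talagrand. Are all sets of positive measure essentially convex? \emph{Geometric Aspects of Functional Analysis}, 1995.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
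\bibitem{core} P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.
\bibitem{dpzero} L. Zhang, B. Li, K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Descent Analysis}\label{app:main}
We use Caffarelli's theorem~\cite{caffarelli}: if $X$ has a log-concave density with respect to the standard Gaussian measure, then $X$ has the law of $S(Z)$ for a $1$-Lipschitz map $S:\R^d\to\R^d$. We also use the Gaussian Poincar\'e inequality $\operatorname{Var}F(Z)\le\E\|\nabla F(Z)\|^2$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:lc}
Let $f\in\cF(1,\I)$. Let $X$ have a log-concave density with respect to the standard Gaussian measure, and let $m=\E X$. Then
\[
|\E f(X)-f(m)|\le\I/2,\qquad \E\|\nabla f(X)-\nabla f(m)\|^2\le5\I .
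\]
\end{lemma}
\begin{proof}
Write $X=S(W_1)$, where $W$ is a Brownian motion and $S$ is $1$-Lipschitz. The martingale $M_t=\E[S(W_1)\mid W_t]$ runs from $m$ to $X$. It satisfies $dM_t=A_t\,dW_t$ with $A_t=\E[\nabla S(W_1)\mid W_t]$, so $\|A_t\|_{\rm op}\le1$. Since $\nabla f$ grows at most linearly, It\^o's formula gives
\[
\E f(X)-f(m)=\frac12\,\E\int_0^1\tr\big(\nabla^2f(M_t)A_tA_t^\top\big)\,dt .
\]
The integrand has absolute value at most $\I$. This proves the first claim.

Apply that claim to the translates of $f$. The function $F(z)=\E f(X+z)-f(m+z)$ then satisfies $|F|\le\I/2$, and its gradient is $2$-Lipschitz. Since $F(-\nabla F(0)/2)\le F(0)-\|\nabla F(0)\|^2/4$, we get
\[
\|\E\nabla f(X)-\nabla f(m)\|^2=\|\nabla F(0)\|^2\le4\I .
\]
The Poincar\'e inequality, applied to each coordinate of $\nabla f\circ S$, gives
\[
\E\|\nabla f(X)-\E\nabla f(X)\|^2\le\E\|\nabla^2f(X)\|_{\rm F}^2\le\I ,
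\]
because $\|H\|_{\rm F}^2\le\|H\|_{\rm op}\|H\|_*$. Adding the two bounds proves the second claim.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $f\in\cF(1,\I)$ with $f(0)=0$ and $\nabla f(0)=0$. Put $\Psi=|f|+\sqrt\I\,\|\nabla f\|$. There is a seminorm $N$ with $\E N(Z)\le2$ such that $N(x)\le1$ implies $\Psi(x)\le13\I$.
\end{lemma}
\begin{proof}
\textbf{Step 1: averages of $\Psi$.} Lemma~\ref{lem:lc} with $X=Z$ gives $|\E f(Z)|\le\I/2$ and $\E\|\nabla f(Z)\|^2\le5\I$. Hence $\operatorname{Var}f(Z)\le5\I$, and
\begin{equation}\label{eq:psi1}
\E\Psi(Z)\le\I/2+\sqrt{5\I}+\sqrt5\,\I\le5\I .
\end{equation}
For every $X$ as in Lemma~\ref{lem:lc}, the triangle inequality gives
\begin{equation}\label{eq:psi2}
\Psi(\E X)\le\E\Psi(X)+\I/2+\sqrt5\,\I\le\E\Psi(X)+3\I .
\end{equation}

\textbf{Step 2: splitting the Gaussian measure.} Fix $x_1,\dots,x_k$ with $\Psi(x_i)>13\I$. For $a=(a_1,\dots,a_k)\in(\R^d)^k$, define
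\[
\phi_a(z)=\log\sum_{i=1}^k\Big(e^{\ip{a_i}{z-x_i}}+e^{\ip{a_i}{-z-x_i}}\Big),\qquad
\pi_i(z)=e^{\ip{a_i}{z-x_i}-\phi_a(z)},\qquad J(a)=\E\phi_a(Z).
\]
The function $\phi_a$ is even and convex. So each $\pi_i$ is log-concave, and $\sum_i(\pi_i(z)+\pi_i(-z))=1$. The numbers $p_i=2\E\pi_i(Z)$ are therefore positive and sum to one.

Let $X_i$ have density $2\pi_i/p_i$ with respect to the Gaussian measure, and let $m_i=\E X_i$. By \eqref{eq:psi2} and \eqref{eq:psi1}, for every $a$,
\begin{equation}\label{eq:avg}
\sum_ip_i\Psi(m_i)\le2\,\E\Big[\sum_i\pi_i(Z)\Psi(Z)\Big]+3\I\le13\I .
\end{equation}
The function $J$ is continuously differentiable, and the symmetry of $Z$ gives
\[
\nabla_{a_i}J=\E\big[\pi_i(Z)(Z-x_i)+\pi_i(-Z)(-Z-x_i)\big]=p_i(m_i-x_i).
\]

Suppose $J$ were bounded below. By Ekeland's variational principle, $\nabla J\to0$ along some sequence of $a$. Pass to a subsequence on which each $p_i$ converges to some $\bar p_i$. Whenever $\bar p_i>0$, we have $m_i\to x_i$. Since $\Psi$ is continuous and nonnegative, \eqref{eq:avg} gives $\sum_i\bar p_i\Psi(x_i)\le13\I$. This contradicts the choice of the $x_i$. Hence $J(a)<0$ for some $a$.

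\textbf{Step 3: the seminorm.} For this $a$, put $c_i=\ip{a_i}{x_i}$ and $c_*=\min_ic_i$. Then
\[
\phi_a(z)\ge\max_i\big(|\ip{a_i}z|-c_i\big)\ge-c_* ,
\]
so $J(a)<0$ forces $c_*>0$. Let $N(z)=\max_i|\ip{a_i}z|/c_i$. Clearly $N(x_i)\ge1$ for all $i$.

If $N(z)\ge1$, the index attaining $N(z)$ shows that $\phi_a(z)\ge c_*(N(z)-1)$. If $N(z)<1$, then $\phi_a(z)\ge-c_*\ge c_*(N(z)-2)$. Thus $\phi_a\ge c_*(N-2)$ everywhere, and $J(a)<0$ gives $\E N(Z)<2$.

\textbf{Step 4: all points.} If the open set $\{\Psi>13\I\}$ is empty, take $N=0$. Otherwise, apply Steps 2 and 3 to the first $k$ terms of a dense sequence in it, obtaining seminorms $N_k$. Jensen's inequality gives $\sqrt{2/\pi}\,N_k(v)\le\E N_k(Z)\le2$ for unit $v$, so the $N_k$ are uniformly Lipschitz. A subsequence converges locally uniformly to a seminorm $N$. By dominated convergence $\E N(Z)\le2$, and by density $N\ge1$ on $\{\Psi>13\I\}$. Finally, if $N(x)\le1$, then $\Psi(tx)\le13\I$ for $0<t<1$. Let $t\to1$.
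\end{proof}

We now prove the theorem. Replace $f$ by $x\mapsto\Rem_\theta(\lambda x)/(L\lambda^2)$ with $\lambda=2r/\sqrt\I$. We may then assume that $f$ is as in Lemma~\ref{lem:sep}, that $\theta=0$, and that $r=\sqrt\I/2$. With $N$ from that lemma, the function
\[
h\mapsto\min_y\{rN(y)+\|h-y\|\}
\]
is a seminorm bounded by both $rN(h)$ and $\|h\|$. It equals $\|h\|_U$, where $U$ is its dual ball. So $U$ lies in the unit ball and $w(U)\le2r=\sqrt\I$.

If $\|h\|_U\le r$, there is $y$ with $N(y)\le1$ and $\|h-y\|\le r$. Then $|f(y)|+2r\|\nabla f(y)\|=\Psi(y)\le52r^2$. By smoothness,
\[
|f(h)|\le|f(y)|+r\|\nabla f(y)\|+r^2/2\le53r^2,\qquad\|\nabla f(h)\|\le26r+r .
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:exp}}
We may assume $s>0$. Let $U_r$ be the set given by Theorem~\ref{thm:main} at scale $r$, and let $Q=|\Rem_\theta(X)|/(53L)$. For every $r>0$,
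\[
\Pp(Q>r^2)\le\Pp(\|X\|_{U_r}>r)\le B^2s^4/r^4 .
\]
Integrating gives $\E(Q-B^2s^2)_+\le s^2$.

Let $k=\lceil\log_2B\rceil$ and $U=\bigcup_{j=0}^kU_{2^js}$. Each $\|\cdot\|_{U_r}$ is $1$-Lipschitz, and $k+1\le e^{2\I}$. Gaussian concentration therefore gives
\[
w(U)\le\sqrt\I+\sqrt{2\log(k+1)}\le3\sqrt\I .
\]
So $U/3\in\cU_\I$, and $\E\|X\|_U^2\le9s^2$.

We claim that $\min\{Q,B^2s^2\}\le s^2+4\|X\|_U^2$. This is clear if $\|X\|_U>2^ks$. Otherwise, take the least $j\ge0$ with $\|X\|_U\le2^js$. Then $Q\le4^js^2\le\max\{s^2,4\|X\|_U^2\}$. Altogether $\E Q\le38s^2$, and $53\cdot38=2014$.\qed

\section{Optimization Analysis}\label{app:opt}
\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on the past and on $g_t$. The step $\theta_{t+1}-\theta_t$ satisfies the hypotheses of Corollary~\ref{cor:exp} with $s=\eta(\sqrt{\bar\kappa}\|g_t\|+\nu)$. Put $V=\bar\kappa\sigma_s^2+\nu^2$. Taking expectations,
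\[
\E\cL(\theta_{t+1})\le\E\cL(\theta_t)-(\eta-2C_0L\bar\kappa\eta^2)\,\E\|\nabla\cL(\theta_t)\|^2+2C_0L\eta^2V .
\]
For $\eta\le1/(4C_0L\bar\kappa)$, summing over $t$ gives $\cE_T\le2\Delta/(\eta T)+4C_0L\eta V$. Choose
\[
\eta=\min\Big\{\frac1{4C_0L\bar\kappa},\ \sqrt{\frac{\Delta}{LVT}}\Big\},
\]
omitting the second term if $V=0$.\qed

\subsection{Hard Losses}
Fix a unit vector $g$ and $U\in\cU_\I$. Write $\beta(x)=\ip gx$ and $N(x)=\|x-\beta(x)g\|_U$. Then $N$ is a $1$-Lipschitz seminorm and $\|x\|_U\le N(x)+|\beta(x)|$. Jensen's inequality gives $\E N(Z)\le\sqrt\I$.

\begin{lemma}\label{lem:smooth}
There is an even, convex, $1$-Lipschitz function $\psi\in\cF(1,\I)$ that is constant in the direction $g$ and satisfies $|\psi-N|\le1$.
\end{lemma}
\begin{proof}
The function $\psi_0(x)=\E N(x+Z/\sqrt\I)$ is smooth, even, convex and $1$-Lipschitz, and $N\le\psi_0\le N+1$. Gaussian integration by parts gives
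\[
\tr\nabla^2\psi_0(x)=\sqrt\I\,\E\ip{\nabla N(x+Z/\sqrt\I)}{Z}\le\sqrt\I\,\E N(Z)\le\I .
\]
Let $\psi(x)=\min_y\{\psi_0(y)+\frac12\|x-y\|^2\}$. It inherits the symmetries, convexity and Lipschitz bound, and $\psi_0-\frac12\le\psi\le\psi_0$. Its Hessian is $H(I_d+H)^{-1}$, where $H$ is the Hessian of $\psi_0$ at the minimizer. This matrix has operator norm at most $1$ and trace at most $\I$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $Y=\cC(g)$, and suppose $\E\|Y\|_U^2\ge\kappa/2$. There are an absolute constant $C_1\ge1$, a function $f_0\in\cF(C_1,\I)$, and a convex, $1$-Lipschitz, positively homogeneous function $\phi\ge0$ such that
\[
f_0\ge0,\quad f_0(0)\le1,\quad\nabla f_0(0)=g,\quad\|\nabla f_0\|\ge\phi-1,\quad\|\phi(-Y)\|_{L^2}\ge\sqrt\kappa/48 .
\]
\end{lemma}
\begin{proof}
If $\|\beta(Y)\|_{L^2}\ge\sqrt\kappa/20$, take $f_0=\frac12(\beta+1)^2$ and $\phi=|\beta|$. Assume now that $\|\beta(Y)\|_{L^2}<\sqrt\kappa/20$, and take $\phi=\frac1{12}(N+8\beta)_+$. Then
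\[
12\|\phi(-Y)\|_{L^2}\ge\sqrt{\kappa/2}-9\|\beta(Y)\|_{L^2}\ge\sqrt\kappa/4 .
\]
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. With $\psi$ from Lemma~\ref{lem:smooth}, set
\[
M(x)=1+\sum_{j\ge0}2^j\chi\big(\psi(2^{-j}x)\big).
\]
Term $j$ vanishes where $N\le2^j$ and equals $2^j$ where $N\ge2^{j+2}$. Hence $M=1$ near the origin, and $\max\{1,N/4\}\le M\le1+2N$. At any point, at most three terms have a nonzero first or second derivative, and these satisfy $M\le9\cdot2^j$. It follows that
\[
\|\nabla M\|\le C,\qquad\|\nabla^2M\|_{\rm op}\le C/M,\qquad\|\nabla^2M\|_*\le C\I/M .
\]
Define
\[
f_0=\Phi(\beta,M),\qquad\Phi(\beta,M)=\tfrac12\beta^2+M^2\big(1+\tanh(\beta/M)\big).
\]
The second derivatives of $\Phi$ and the ratio $\Phi_M/M$ are bounded functions of $\beta/M$. The Hessian of $f_0$ is a matrix of rank at most two and bounded norm, plus $\Phi_M\nabla^2M$. So $f_0\in\cF(C_1,\I)$. Also $f_0\ge0$, $f_0(0)=1$ and $\nabla f_0(0)=g$.

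Since $M$ is constant in the direction $g$, and $\tanh^2u\le\min\{1,|u|\}$,
\[
\ip g{\nabla f_0}=\beta+M\big(1-\tanh^2(\beta/M)\big)\ge\beta+(M-|\beta|)_+ .
\]
The right side is at least $M+2\beta$ if $\beta<0$, and equals $\max\{\beta,M\}$ if $\beta\ge0$. In both cases $\|\nabla f_0\|\ge\frac13(M+2\beta)_+\ge\phi$.
\end{proof}

The next lemma shows that an unbiased method cannot quickly undo a bad step.
\begin{lemma}\label{lem:persist}
Suppose $\|\nabla\cL\|\ge\ell\varphi$, where $\ell>0$ and $\varphi\ge0$ is convex and $1$-Lipschitz. Run \eqref{eq:alg} from a possibly random point $\theta_0$, and let $a=\|\varphi(\theta_0)\|_{L^2}$. For every integer $H\ge1$,
\[
\sum_{t<H}\E\|\nabla\cL(\theta_t)\|^2\ge\frac{\ell^2a^2}{8}\min\Big\{H,\frac1{\eta\ell}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $a_t=\|\varphi(\theta_t)\|_{L^2}$ and $v_t=(\E\|\nabla\cL(\theta_t)\|^2)^{1/2}$. Given the past, $\theta_{t+1}$ has mean $\theta_t-\eta\nabla\cL(\theta_t)$. Jensen's inequality gives $a_{t+1}\ge a_t-\eta v_t$. Also $v_t\ge\ell a_t$.

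Put $k=\min\{H,\lceil1/(\eta\ell)\rceil\}$, so that $\eta\ell(k-1)\le1$. If $k=1$, then $v_0\ge\ell a$ suffices. Otherwise, let $\bar v$ be the average of $v_0,\dots,v_{k-2}$. Each of these numbers is at least $\ell(a-\eta(k-1)\bar v)\ge\ell a-\bar v$, so $\bar v\ge\ell a/2$. Their squares sum to at least $(k-1)\ell^2a^2/4\ge k\ell^2a^2/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $g$ and $U$ with $\E\|\cC(g)\|_U^2\ge\kappa/2$, and put $\ell=L/C_1$. We give three instances and use whichever has the largest error.

\textbf{Slow progress.} Take $\cL=\frac L2(\beta+\rho)^2$ with $L\rho^2/2=\Delta$, and exact gradients. Lemma~\ref{lem:persist}, with $\varphi=|\beta+\rho|$ and $L$ in place of $\ell$, gives
\begin{equation}\label{eq:slow}
\cE_T\ge\tfrac14\min\{L\Delta,\ \Delta/(\eta T)\}.
\end{equation}
This proves the theorem if $\eta\ell T<96$. Assume from now on that $\eta\ell T\ge96$. The right side of \eqref{eq:slow} is then $\Delta/(4\eta T)$.

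\textbf{One bad step.} Take $f_0,\phi$ from Lemma~\ref{lem:hard}, a number $\rho>0$ with $\ell\rho^2\le\Delta$, and $p\in\{1,1/T\}$. Let
\[
\cL(\theta)=\ell\rho^2f_0(\theta/\rho),\qquad g_t=\nabla\cL(\theta_t)+(B_t/p-1)\,\ell\rho\,g ,
\]
where the $B_t$ are independent Bernoulli$(p)$ variables. This amounts to sampling one of $1/p$ clients whose losses differ by linear terms. Assumption~\ref{a:loss} holds, and the variance of $g_t$ is $\ell^2\rho^2(1/p-1)$. Moreover $\|\nabla\cL\|\ge\ell\varphi$ for $\varphi=(\phi-\rho)_+$.

At the origin, $g_t=B_t\ell\rho g/p$. So the iterate stays there until the first round with $B_t=1$, and then moves to a copy of $-(\eta\ell\rho/p)Y$. With probability at least $1-e^{-1/3}>1/4$, this happens within the first $\lfloor T/2\rfloor$ rounds, which leaves at least $T/2$ iterates.

Suppose $\eta\ell\sqrt\kappa/p\ge96$. Then $\varphi$ at the new point has $L^2$ norm at least $\eta\ell\rho\sqrt\kappa/(96p)$. Conditioning on the round of the move and applying Lemma~\ref{lem:persist} gives
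\begin{equation}\label{eq:kick}
\cE_T\ge\frac{c\,\eta\ell^3\rho^2\kappa}{p^2T}.
\end{equation}

\textbf{The first term.} Take $p=1$ and $\ell\rho^2=\Delta$, so that the gradients are exact. If $\eta\ell\sqrt\kappa\ge96$, then \eqref{eq:kick} gives $\cE_T\ge c\sqrt\kappa L\Delta/T$. Otherwise \eqref{eq:slow} gives the same bound.

\textbf{The second term.} Suppose $\sigma_s>0$, and let $\sigma^2=\min\{\sigma_s^2,\ell\Delta T\}$. Take $p=1/T$ and $\ell\rho=\sigma/\sqrt T$. Then $\ell\rho^2\le\Delta$, Assumption~\ref{a:grad} holds, and $\eta\ell\sqrt\kappa/p\ge96$. So \eqref{eq:kick} gives $\cE_T\ge c\,\eta L\kappa\sigma^2$. The larger of this bound and $\Delta/(4\eta T)$ is at least
\[
c\sqrt{\kappa L\Delta\sigma^2/T}\ \ge\ c'\min\big\{L\Delta,\sqrt{\kappa L\Delta\sigma_s^2/T}\big\}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stall}}
Fix a convex $C^2$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,-3]$, $\Gamma'=1$ on $[-1,\infty)$, and $\Gamma''\le1$. With $\psi$ from Lemma~\ref{lem:smooth}, let $f_0=\Gamma(\beta+\psi)$. This function is convex and nonnegative, and $f_0(0)\le4$. Since $\nabla\psi\perp g$, we have $\|\nabla f_0\|\le\sqrt2$ and $f_0\in\cF(3,\I)$. Since $\psi$ is even, $\nabla f_0(0)=g$. Also $\ip g{\nabla f_0}=1$ on the cone $\{\beta+N\ge0\}$.

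Let $\cL(\theta)=\frac L3\rho^2f_0(\theta/\rho)$ with $4L\rho^2/3=\Delta$, and put $\alpha=L\rho/3$. Then $\alpha^2=L\Delta/12$, and $\|\nabla\cL\|\ge\alpha$ on the cone. It remains to show that the iterates stay in the cone up to time $T=\lfloor m/8\rfloor$. We may assume $T\ge1$.

We have $\theta_1=-\eta_0\alpha Y$ with $Y=R_0^\top R_0g$. Let $u$ be a subgradient of $N$ at $\theta_1$. Then $u\perp g$, $\|u\|\le1$, and $N\ge\ip u\cdot$ with equality at $\theta_1$. Since $\eta_t\le\eta_0$, for $1\le t\le T$,
\[
\beta(\theta_t)+N(\theta_t)\ge\ip{g+u}{\theta_t}\ge\eta_0\alpha\big(\|Y\|_U-W\big),
\]
where
\[
W=2|\beta(Y)|+\frac1\alpha\sum_{s=1}^{T-1}\big|\ip{R_s(g+u)}{R_s\nabla\cL(\theta_s)}\big| .
\]
For vectors $v,v'$ independent of $R$, Cauchy--Schwarz gives $\E|\ip{Rv}{Rv'}|\le\E\|v\|\|v'\|$. Hence $\E W\le2T$, and $\Pp(W>m)\le1/4$. So $\|Y\|_U\ge m\ge W$ with probability at least $1/4$.\qed

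\section{Sketching Guarantees}\label{app:sketch}
We use two standard facts. The first is Talagrand's comparison theorem~\cite[Section 8.6]{vershynin}. If $\|\ip uY\|_{L^q}\le A\sqrt q\|u\|$ for all $u$ and all $q\ge2$, then
\begin{equation}\label{eq:tal}
(\E\|Y\|_U^8)^{1/8}\le CA\,w(U).
\end{equation}
The second is the contraction principle~\cite[Theorem 4.4]{lt}. For independent random signs $\varepsilon_i$, scalars $t_i$ and vectors $v_i$,
\[
\E\Big\|\sum_i\varepsilon_it_iv_i\Big\|_U^4\le\max_i|t_i|^4\ \E\Big\|\sum_i\varepsilon_iv_i\Big\|_U^4 .
\]

\subsection{Proof of Theorem~\ref{thm:sketch}}
Below, $g$ is a unit vector, so $\|g\|_U\le1$ for every $U\in\cU_\I$.

\textbf{(a)} Let $k=\lfloor\I\rfloor$, and let $U$ be the unit ball of the first $k$ coordinates. The top left $k\times k$ block $A$ of $R^\top R$ has rank at most $b$ and expected trace $k$. Therefore
\[
k\kappa\ge\sum_{j\le k}\E\|R^\top Re_j\|_U^2=\E\|A\|_{\rm F}^2\ge\E(\tr A)^2/b\ge k^2/b .
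\]

\textbf{(b)} Let $t_i=\ip{a_i}g$ and $Y=\sum_i(t_ia_i-g)/(\sqrt b+\|t\|)$. Fix a unit vector $u$. For $q\le b$, Bernstein's inequality bounds the $L^q$ norm of $\sum_i(t_i\ip{a_i}u-\ip gu)$ by $C(\sqrt{bq}+q)\le2C\sqrt{bq}$. For $q>b$, use
\[
|\ip uY|\le\Big(\sum_i\ip{a_i}u^2\Big)^{1/2}+\sqrt b ,
\]
whose $L^q$ norm is at most $C(\sqrt b+\sqrt q)$. In both cases $\|\ip uY\|_{L^q}\le C\sqrt q$. By \eqref{eq:tal} and H\"older's inequality,
\[
\|R^\top Rg-g\|_{\I,4}\le\tfrac1b\big\|\sqrt b+\|t\|\big\|_{L^8}\,\|Y\|_{\I,8}\le C\sqrt{\I/b}.
\]
Given $\xi$, the vector $R^\top\xi$ satisfies the hypothesis of \eqref{eq:tal} with $A=C\|\xi\|/\sqrt b$. This gives $\nu\le C\sigma_g\sqrt\I$.

\textbf{(c)} If $v$ is independent of $D$, then applying \eqref{eq:tal} conditionally on $v$ gives
\begin{equation}\label{eq:flat}
\|Dv\|_{\I,8}\le C\sqrt\I\,\big\|\|v\|_\infty\big\|_{L^8}.
\end{equation}
Let $t_i=\ip{Dh_i}g$. Given $D$, the vectors $t_iDh_i$ are i.i.d.\ with mean $g$. Symmetrization, the contraction principle and H\"older's inequality give
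\[
\|R^\top Rg-g\|_{\I,4}\le\frac2b\Big\|\sum_i\varepsilon_it_iDh_i\Big\|_{\I,4}
\le\frac2b\,\big\|\max_i|t_i|\big\|_{L^8}\Big\|D\sum_i\varepsilon_ih_i\Big\|_{\I,8}.
\]
By Hoeffding's inequality and a union bound, $\max_i|t_i|$ has $L^8$ norm at most $C\sqrt{\log(2b)}$. Likewise $\|\sum_i\varepsilon_ih_i\|_\infty$ has $L^8$ norm at most $C\sqrt{b\log(2d)}$. With \eqref{eq:flat}, this bounds $\kappa_4$. The bound on $\nu$ is \eqref{eq:flat} for $v=\sum_i\xi_ih_i/\sqrt b$, whose coordinates are $\mathcal N(0,\sigma_g^2)$.

\textbf{(d)} Let $k=m^2$; we may assume $k\ge1$. Let $U$ consist of the $k$-sparse unit vectors supported on coordinates $2,\dots,kb+1$. Gaussian concentration gives
\[
w(U)\le\sqrt k+\sqrt{2\log\tbinom{kb}{k}}\le\sqrt{6k\log(eb)}\le\sqrt\I .
\]
These $kb$ coordinates of $R^\top Re_1$ are independent. Each has absolute value $1$ with probability $1/b$ and is zero otherwise. So $\|R^\top Re_1\|_U^2$ is the minimum of $k$ and a binomial variable with integer mean $k$. Such a variable has median $k$.

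\textbf{(e)} Identify $\R^d$ with $p\times p$ matrices. Put $\lambda=\sqrt{\I/(4p)}\le1$ and $U=\{\lambda uv^\top:\|u\|=\|v\|=1\}$. Then $\|\cdot\|_U=\lambda\|\cdot\|_{\rm op}$ and $w(U)\le2\lambda\sqrt p=\sqrt\I$.

Take $g=e_1e_1^\top$, and delete the first row and column of $R^\top Rg$. What remains is $\frac1b\sum_ix_{i1}z_{i1}\,x_i'z_i'^\top$, where a prime denotes deletion of the first entry. Flipping the sign $x_{11}$ preserves the law and changes this matrix by a matrix of operator norm $2(p-1)/b$. So one of the two matrices has norm at least $(p-1)/b$. Hence, with probability at least $1/2$,
\[
\|R^\top Rg\|_U\ge\lambda(p-1)/b\ge\sqrt{\I p}/(4b).
\]

\textbf{(f)} The computation in (a) with $k=d$ gives a unit $g$ with $\E\|R^\top Rg\|^2\ge d/b$. Let $U$ consist of the at most $2^s$ nonzero values of $R^\top Rg$, each rescaled to length $\lambda$, where $\lambda^2=\min\{1,\I/(2s+2)\}$. Then $w(U)\le\lambda\sqrt{2\log2^{s+1}}\le\sqrt\I$, and $\|R^\top Rg\|_U\ge\lambda\|R^\top Rg\|$.\qed

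\subsection{The Inner-Product Bound in Remark~\ref{rem:jl}}
For unit $u$ and $q\ge2$, the variable $\ip{x_i\otimes z_i}{u}$ is a Rademacher chaos of degree two with variance one. By Bonami's inequality its $L^{2q}$ norm is at most $2q$. So the product of two such variables has $L^q$ norm at most $4q^2$. Symmetrization and Khintchine's inequality give $\|u^\top(R^\top R-I_d)v\|_{L^q}\le Cq^{2.5}/\sqrt b$. Apply Markov's inequality with $q=\max\{2,\log(1/\delta)\}$.\qed

\section{Privacy Analysis}\label{app:dp}
\subsection{Proof of Proposition~\ref{prop:dp}}
Fix two neighboring datasets, and generate the transcript from the first. Let $g_t,g_t'$ be their average clipped gradients at $\theta_t$. Then $\|g_t-g_t'\|\le2\tau/n$, and this difference is independent of $R_t$. With $w_t=R_t(g_t-g_t')$, the privacy loss is
\[
\sum_{t<T}\Big(\frac{\ip{w_t}{\xi_t}}{\sigma_g^2}+\frac{\|w_t\|^2}{2\sigma_g^2}\Big).
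\]
Replace $w_t$ by zero whenever $\|w_t\|>4\tau/n$. This changes the sum with probability at most $\delta_p/2$. Put
\[
\mu^2=\frac{16\tau^2T}{n^2\sigma_g^2}=\frac{\epsilon_p^2}{4\log(2/\delta_p)} .
\]
After the replacement, the linear terms form a martingale that is subgaussian with variance proxy $\mu^2$, and the quadratic terms sum to at most $\mu^2/2$. So with probability at least $1-\delta_p$, the privacy loss is at most $\mu^2/2+\mu\sqrt{2\log(2/\delta_p)}\le\epsilon_p$. This implies $(\epsilon_p,\delta_p)$-differential privacy.\qed

\subsection{Proof of Corollary~\ref{cor:fast}}
Fix a unit vector $v$, and put $A=\log(8dT/\delta_p)$. By Hoeffding's inequality, except with probability $\delta_p/(4T)$, every row $h$ of the Walsh--Hadamard matrix has $\ip h{Dv}^2\le2A$. Given such a $D$, the quantity $\|Rv\|^2$ is an average of $b$ independent variables in $[0,2A]$ with mean one. By Chernoff's bound it exceeds $4$ with probability at most $e^{-b/A}\le\delta_p/(4T)$. So Proposition~\ref{prop:dp} applies. For a subgaussian sketch, its hypothesis follows from Bernstein's inequality.

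Clipping is inactive and $\sigma_s=0$. Parts (b) and (c) of Theorem~\ref{thm:sketch} give $\bar\kappa\le C$ and the bounds on $\nu$; their proofs do not use $\I\le d$. Substituting these and the value of $\sigma_g$ into Theorem~\ref{thm:upper} gives the error bound. The running time is that of the fast Walsh--Hadamard transform.\qed

\end{document}
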